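\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ai}{\mathrm{Ai}}

\begin{document}

\title{On the Number of Exponentials Needed for Sojourn Times\\ in Finite Population Processor Shared Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider the equilibrium sojourn time density in a Markovian processor-shared queue with population $N$ and traffic intensity $\rho$. This density is a sum of $N$ exponentials, and we ask how few exponentials can approximate it, for all times, with a fixed relative error $\eps\in(0,1)$. Arbitrary complex rates and coefficients are allowed. As $N\to\infty$ the least number grows like $N^{1/8}$ for fixed $\rho<1$, and like $N^{1/6}$ for $\rho-1=O(N^{-1/3})$, which is the worst case. One exponential is enough if $(\rho-1)N^{1/4}\to\infty$. In the first two cases we obtain the leading constant, which depends on $\eps$ through a ratio of theta functions. The lower bound is asymptotically attained by a positive mixture of exponentials whose rates are taken from the spectrum of the model.\\

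\noindent\textbf{Keywords:} Finite population, processor sharing, exponential sums, lower bounds, asymptotics.
\end{abstract}

\section{Introduction}

Processor sharing (PS) goes back to Kleinrock's work on time-shared computers \cite{KLE}. Under this discipline the server divides its effort equally among the customers present. A customer's sojourn time then depends on later arrivals, and its distribution is hard to compute even in Markovian models.

In the finite population model, $N$ customers alternate between exponential idle periods and exponential service requests at a PS server. The traffic intensity $\rho$ is $N$ times the ratio of the mean service time to the mean idle time. Mitra and Morrison \cite{MIT}, \cite{MOR} expanded the sojourn time moments and distribution for $N\to\infty$. Zhen and Knessl \cite{ZK} studied the spectral expansion of the density by singular perturbation methods. They computed the eigenvalues and eigenvectors of bounded index, found the transition scale $\rho-1=O(N^{-1/3})$, and used the first term of the expansion as a tail approximation. Zhen, van Leeuwaarden and Knessl \cite{ZLK} applied similar formal methods to the density itself, for fixed $\rho\ne1$. For $\rho<1$ they found that it changes form on the time scale $N^{3/4}$, and that there is a range of times in which many eigenvalues contribute.

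In this paper we determine how far approximations of the kind in \cite{ZK} can be improved. One might keep more eigenvalues, change their coefficients, use other rates, or replace the queue by a smaller Markov chain. We allow all of these, and ask how many terms, or states, give the unconditional density with a fixed relative error at all times. For fixed $\rho<1$ the answer is asymptotic to an explicit multiple of $N^{1/8}$. For $\rho-1=O(N^{-1/3})$ it is asymptotic to an explicit multiple of $N^{1/6}$. It drops to one when $\rho-1\gg N^{-1/4}$. A single formula covers all $\rho>0$, up to a factor $1+o(1)$ and an additive term $O(\log N)$.

Approximation by exponential sums has a large literature. Kammler \cite{KAM} showed that best uniform approximations to completely monotone functions, among sums with real rates, have positive coefficients. Error bounds and algorithms appear in \cite{BH}--\cite{PRC}, term counts for power laws at small absolute error in \cite{SGA}, and applications to queues in \cite{FW}. Our problem differs in that the relative error stays fixed while the function varies with $N$. We know of no earlier lower bound of this type for the PS model.

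Our lower bound comes from the rank of a matrix of sampled values. This idea goes back to Prony and Kronecker, and Hankel matrices are the basis of \cite{BM}. The closest argument we know is that of Ma, Wu and Yang \cite{MWY}, who use the least eigenvalue of a Toeplitz matrix to find the order of Gaussian mixture approximations up to constant factors. For relative error we show that the condition number of a Gaussian Toeplitz matrix gives the exact constant. To apply this we must control the second derivative of the logarithm of the density. That requires a rigorous WKB analysis, in the spirit of \cite{OLV}, for eigenvalues of unbounded index. The scalings for $\rho<1$ and $\rho\approx1$ are suggested by \cite{ZK} and \cite{ZLK}, but none of the formal expansions there is assumed.

Section 2 formulates the problem and section 3 states the results. The proofs are in section 4, and section 5 gives numerical values of the constants.

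\section{Statement of the problem}

We take the mean service time as the unit of time. Let $\mathcal V$ be the sojourn time of a tagged customer. Let $p_m(t)$ be its density when there are $m$ customers present just after the tagged arrival, so that $m=n+1$ in the notation of \cite{ZK}. With $b_m=\rho(1-m/N)$ we have
\begin{equation}\label{ode}
p_m'=b_m(p_{m+1}-p_m)+\Big(1-\frac1m\Big)p_{m-1}-p_m,\qquad p_m(0)=\frac1m,\qquad 1\le m\le N.
\end{equation}
We write this as $\mathbf p'=\mathbf A\mathbf p$. By the arrival theorem \cite{SEV}, the equilibrium density is $p(t)=\sum_m\pi_mp_m(t)$, where $\pi_{m+1}=b_m\pi_m$ and $\sum_m\pi_m=1$.

The matrix $\mathbf A$ is symmetric with respect to the weights $m\pi_m$. Put
\[
s=\sqrt\rho,\qquad \alpha_m=\sqrt{\Big(1-\frac mN\Big)\frac m{m+1}},\qquad
U_m=2-\frac{sm}N-\alpha_m-\alpha_{m-1},\qquad v_m=\sqrt{\frac{\pi_m}m}.
\]
Conjugation by $\mathrm{diag}(\sqrt{m\pi_m})$ takes $-\mathbf A$ to $(1-s)^2+sH$, where
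\begin{equation}\label{H}
(H\psi)_m=\alpha_m(\psi_m-\psi_{m+1})+\alpha_{m-1}(\psi_m-\psi_{m-1})+U_m\psi_m .
\end{equation}
Let $E_0<\dots<E_{N-1}$ be the eigenvalues of $H$, and $\psi^{(j)}$ the unit eigenvectors with positive first entry. Then
\begin{equation}\label{spec}
p(t)=\sum_{j=0}^{N-1}a_je^{-\nu_jt},\qquad \nu_j=(1-s)^2+sE_j,\qquad a_j=\langle v,\psi^{(j)}\rangle^2 .
\end{equation}
The vector $\psi^{(0)}$ is positive, so $a_0>0$. Since $-\mathbf A\mathbf 1=\mathbf p(0)$, we also have $\nu_0\ge1/N$ and $\mathrm E[\mathcal V]=\sum_ja_j\nu_j^{-2}=\sum_mm\pi_m$.

We say that a function $q$ has \emph{order} at most $k$ if $q(t)=\mathbf a\,e^{t\mathbf B}\mathbf b$ for a complex $k\times k$ matrix $\mathbf B$, a row vector $\mathbf a$ and a column vector $\mathbf b$. This includes all sums of $k$ exponentials and all phase-type densities with $k$ phases. Fix $\eps\in(0,1)$, and let $K=K_\eps(N,\rho)$ be the least order of a function $q$ with
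\begin{equation}\label{rel}
|q(t)-p(t)|\le\eps\,p(t)
\end{equation}
for all $t\ge0$. Let $K^+$ be the least number of terms when $q$ must also be a probability density that is a positive combination of some of the $e^{-\nu_jt}$. Clearly $K\le K^+\le N$.

A positive approximation that is correct within any fixed factor satisfies (\ref{rel}), after multiplication by a constant, for some $\eps<1$. Our lower bounds therefore apply to such approximations too.

\section{Summary of results}

The dependence on $\eps$ is the same in every case. Let
\[
\Theta_\pm(h)=\sum_{k=-\infty}^\infty(\pm1)^ke^{-k^2h^2/8},
\]
and define $h(\eps)>0$ as the solution of
\begin{equation}\label{h}
\frac{\Theta_-(h)}{\Theta_+(h)}=\prod_{k=1}^\infty\tanh^2\frac{(2k-1)h^2}{16}=\eps .
\end{equation}
The first equality follows from Jacobi's triple product, and it shows that the ratio increases from $0$ to $1$.

We measure the load by
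\[
\gamma=2(\sqrt\rho-1)N^{1/3},
\]
which is $(\rho-1)N^{1/3}+o(1)$ when it is bounded. For $x>0$ let $V(x)=(x-\gamma)^2/4+1/x$, and let $\lambda_*=\min V$. Put $\lambda^*=1/\gamma$ if $\gamma>0$, and $\lambda^*=\infty$ otherwise. With $X(\lambda)$ the smaller root of $V(x)=\lambda$, define
\begin{equation}\label{Lam}
T(\lambda)=\int_{1/\lambda}^{X(\lambda)}\frac{dx}{\sqrt{V(x)-\lambda}},\qquad
\Lambda(\gamma)=\int_{\lambda_*}^{\lambda^*}\sqrt{-T'(\lambda)}\,d\lambda .
\end{equation}
We shall see that $T'<0$. The number $\lambda_*$ is the coefficient called $f(\gamma)$ in the eigenvalue expansion of \cite{ZK}.

\begin{theorem}\label{t1}
Fix $\eps\in(0,1)$. For each $\eta>0$ there is a $C=C(\eps,\eta)$ such that, for all $N\ge2$ and all $\rho>0$,
\begin{equation}\label{unif}
\Big|K_\eps(N,\rho)-\frac{N^{1/6}\Lambda(\gamma)}{h(\eps)}\Big|\le\eta\,N^{1/6}\Lambda(\gamma)+C\log N .
\end{equation}
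The same holds for $K^+$, and for the least order needed to approximate $\Pr[\mathcal V>t]$ with relative error $\eps$ for all $t\ge0$.
\end{theorem}

We now specialize to the three ranges of $\rho$. In all that follows $\eps$ is fixed, $N\to\infty$, and $\rho$ may depend on $N$.

\subsection{The case $\rho<1$}

Let $\mathbf K(k)$ and $\mathbf E(k)$ be the complete elliptic integrals with modulus $k$, and set
\begin{equation}\label{L0}
\Lambda_0=\int_0^1k^{-7/4}\sqrt{(1+k^2)\mathbf E(k)-(1-k^2)\mathbf K(k)}\;dk .
\end{equation}

\begin{theorem}\label{t2}
If $(1-\rho)N^{1/3}\to\infty$, and in particular if $\rho<1$ is fixed, then
\begin{equation}\label{under}
K\sim K^+\sim\frac{\Lambda_0}{h(\eps)}\Big(\frac N{1-\sqrt\rho}\Big)^{1/8}.
\end{equation}
For fixed $\rho<1$ and $0<\tau'<\tau''$ there is a $c>0$ such that, for large $N$, every $q$ satisfying (\ref{rel}) on $[\tau'N^{3/4},\tau''N^{3/4}]$ has order at least $cN^{1/8}$.
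\end{theorem}

Thus a bounded number of exponentials cannot give $p(t)$ within a constant factor, even on one such interval, however the rates and coefficients are chosen.

\subsection{The case $\rho>1$}

\begin{theorem}\label{t3}
If $(\rho-1)N^{1/4}\to\infty$, and in particular if $\rho>1$ is fixed, then $p(t)\sim\nu_0e^{-\nu_0t}$ uniformly for $t\ge0$, so that $K=K^+=1$ for large $N$. If instead $(\rho-1)N^{1/3}\to\infty$ and $(\rho-1)N^{1/4}\sqrt{\log N}\to0$, then
\begin{equation}\label{over}
K\sim K^+\sim\frac2{h(\eps)\,(\rho-1)^2\sqrt N}.
\end{equation}
\end{theorem}

The exponent $1/4$ in the first statement is therefore best possible. In the narrow range between the two statements we obtain only $K^+=O(\log N)$.

\subsection{The case $\rho\approx1$}

\begin{theorem}\label{t4}
The function $\Lambda$ is finite, positive and continuous, with
\begin{equation}\label{match}
\Lambda(\gamma)\sim\Lambda_0\,(2/|\gamma|)^{1/8}\quad(\gamma\to-\infty),\qquad
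\Lambda(\gamma)\sim2\gamma^{-2}\quad(\gamma\to+\infty).
\end{equation}
If $\gamma\to\bar\gamma\in\mathbb R$, then
\begin{equation}\label{crit}
K\sim K^+\sim\frac{\Lambda(\bar\gamma)}{h(\eps)}N^{1/6}.
\end{equation}
In this case, for fixed $0<\tau'<\tau''$ and large $N$, satisfying (\ref{rel}) on $[\tau'N,\tau''N]$ already requires order at least $cN^{1/6}$, for some $c>0$. Finally,
\[
\max_{\rho>0}K_\eps(N,\rho)\sim\frac{\max_\gamma\Lambda(\gamma)}{h(\eps)}N^{1/6}.
\]
\end{theorem}

In each of (\ref{under}), (\ref{over}) and (\ref{crit}) we have $K\sim K^+$. To leading order, then, complex rates and negative coefficients gain nothing over choosing a sparse set of the true eigenvalues and reweighting them.

\section{Derivations}

Subsection 4.1 reduces the problem to three properties of $p$. We verify these in subsections 4.2--4.6, treat the single exponential in 4.7, and collect the results in 4.8. We work along sequences $(N,\rho)$ with $N\to\infty$. The letters $c$ and $C$ denote positive constants independent of $N$.

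\subsection{Counting exponentials}

Here $p(t)=\sum a_je^{-\nu_jt}$ may be any sequence of probability densities with finitely many terms, $\nu_0<\nu_1<\cdots$, $a_j\ge0$ and $a_0>0$. Given a time scale $t_0$ and a parameter $M\to\infty$, put
\[
\tau=\frac t{t_0},\qquad\theta_j=(\nu_j-\nu_0)t_0,\qquad f(\tau)=\sum_j\frac{a_j}{a_0}e^{-\theta_j\tau},\qquad u=\log f .
\]
The function $u$ is convex and decreases to $0$. Under weights proportional to $a_je^{-\theta_j\tau}$, the mean and variance of $\theta_j$ are $-u'(\tau)$ and $u''(\tau)$. We use the following conditions.

\begin{itemize}
\item[(A)] $u(0)-u(\tau)\le C(M\tau^{1/3}+\log N)$ for $\tau\le1$, and $u(\tau)\le C(M/\tau+\log N)$ for $\tau>0$.
\item[(B)] $u''/M\to\sigma^2$ locally uniformly on $(0,\infty)$, where $\sigma$ is positive and continuous.
\item[(C)] $\min_j|u'(\tau)+\theta_j|=o(\sqrt M)$ locally uniformly on $(0,\infty)$, and the mean of $p$ is $o(t_0)$.
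\end{itemize}

\begin{proposition}\label{p1}
\textup{(i)} Under \textup{(B)}, any $q$ satisfying (\ref{rel}) for $\tau$ in a fixed interval $[\tau',\tau'']\subset(0,\infty)$ has order at least $(1-o(1))\,h(\eps)^{-1}\sqrt M\int_{\tau'}^{\tau''}\sigma$.

\textup{(ii)} Under \textup{(A)}, $K^+=O(\sqrt M+\log N)$.

\textup{(iii)} If \textup{(A)}, \textup{(B)} and \textup{(C)} hold and $\log N=o(\sqrt M)$, then $\int_0^\infty\sigma<\infty$ and
\[
K\sim K^+\sim\frac{\sqrt M}{h(\eps)}\int_0^\infty\sigma(\tau)\,d\tau .
\]
\end{proposition}

\begin{proof}
(i) Fix $h>h(\eps)$. Choose as many points $\tau_1<\dots<\tau_n$ in $[\tau',\tau'']$ as possible with
\begin{equation}\label{space}
\sqrt M\int_{\tau_i}^{\tau_{i+1}}\sigma=h,
\end{equation}
and let $t_i=t_0\tau_i$. Define the $n\times n$ matrix
\[
\mathbf G_{ik}=\frac{p((t_i+t_k)/2)}{\sqrt{p(t_i)p(t_k)}}=\exp\Big[-\frac18u''(\xi_{ik})(\tau_i-\tau_k)^2\Big],
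\]
where $\xi_{ik}$ lies between $\tau_i$ and $\tau_k$. By (B), $\mathbf G_{ik}\le e^{-c(i-k)^2}$, and $\mathbf G_{ik}-e^{-h^2(i-k)^2/8}\to0$ uniformly for bounded $|i-k|$. Bounding row sums, we see that $\mathbf G$ differs from the Toeplitz matrix $(e^{-h^2(i-k)^2/8})$ by $o(1)$ in operator norm. With $r=e^{-h^2/8}$, the symbol of that matrix is
\begin{equation}\label{triple}
\sum_kr^{k^2}\cos kx=\prod_{k\ge1}(1-r^{2k})(1+2r^{2k-1}\cos x+r^{4k-2}).
\end{equation}
It is largest at $x=0$ and smallest at $x=\pi$. Hence the spectrum of $\mathbf G$ lies within $o(1)$ of $[\Theta_-(h),\Theta_+(h)]$.

Form $\widetilde{\mathbf G}$ by replacing $p$ with $q$ in the numerator of $\mathbf G_{ik}$. Then $|\widetilde{\mathbf G}_{ik}-\mathbf G_{ik}|\le\eps\mathbf G_{ik}$, and so $\|\widetilde{\mathbf G}-\mathbf G\|\le\eps\|\mathbf G\|$. Since $\eps\Theta_+(h)<\Theta_-(h)$, the matrix $\widetilde{\mathbf G}$ is nonsingular for large $N$. But
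\[
q((t_i+t_k)/2)=(\mathbf a\,e^{t_i\mathbf B/2})(e^{t_k\mathbf B/2}\mathbf b),
\]
so the rank $n$ is at most the order of $q$. Now let $h\downarrow h(\eps)$.

(ii) Fix $\eta\in(0,1)$ and $R\ge1$. Call an interval \emph{good} if $u$ changes by at most $\eta$ on it, or if its length $l$ and the change $d$ of $u'$ satisfy $ld\le\eta$. We claim that $Z=[0,1/R]\cup[R,\infty)$ can be divided into at most
\begin{equation}\label{count}
C_\eta\big(\sqrt M\,R^{-1/6}+\log N\big)
\end{equation}
good intervals, with $C_\eta$ independent of $R$.

A bounded interval can be cut into $2\lceil\sqrt{ld/\eta}\,\rceil$ good ones, by superposing equal subdivisions in $\tau$ and in $u'$. On $[\tau,2\tau]$ convexity gives
\[
ld\le\tau|u'(\tau)|\le\min\{u(0)-u(\tau),\,2u(\tau/2)\}.
\]
We use these blocks for $\tau=R,2R,\dots$ while $M/\tau\ge\log N$, and for $\tau=1/(2R),1/(4R),\dots$ while $M\tau^{1/3}\ge\log N$. By (A) they need $O(\sqrt{M/\tau})$ and $O(\sqrt M\tau^{1/6})$ pieces, respectively, and these bounds sum geometrically. On the two remaining intervals $u$ changes by $O(\log N)$. This proves the claim.

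Let $f_2$ be obtained from $f$ by multiplying its nonconstant terms by numbers in $[0,1]$. By Carath\'eodory's theorem for cones, there is a nonnegative combination $q_2$ of the terms of $f_2$ that has the same constant term, and the same value and derivative at each finite endpoint of our subdivision, and has no more terms than there are constraints. The number of terms is thus of the order (\ref{count}).

The function $\tilde u=\log(f-f_2+q_2)$ is convex, decreases to $0$, and agrees with $u$ to first order at these endpoints. On good intervals of the first kind, $|\tilde u-u|\le\eta$ by monotonicity. On those of the second kind, both functions lie between their common chord and tangents, and the same bound follows. Therefore
\begin{equation}\label{q2}
|q_2-f_2|\le(e^\eta-1)f\quad\text{on }Z.
\end{equation}
Take $R=1$, $f_2=f$ and $\eta$ small. Normalizing $a_0e^{-\nu_0t}q_2$ to have integral one proves (ii).

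(iii) The finiteness of $\int\sigma$ and the lower bound follow from (i) and (ii). For the upper bound fix $h<h(\eps)$, and put $\eps'=\Theta_-(h)/\Theta_+(h)<\eps$. Let $\chi$ be continuous with $0\le\chi\le1$, equal to $1$ on $[1/(2R),2R]$, and equal to $0$ outside $[1/(3R),3R]$.

We first approximate $\chi f$. Choose points $\tau_i$ across $[1/(4R),4R]$ as in (\ref{space}). By (B) and (C), moving each by $o(M^{-1/2})$ makes $-u'(\tau_i)$ one of the $\theta_j$. Set
\[
q_1(\tau)=\frac2{\Theta_+(h)}\sum_i\chi(\tau_i)\exp\big[u(\tau_i)+u'(\tau_i)(\tau-\tau_i)\big].
\]
The ratio of the $i$th exponential to $f(\tau)$ is $\exp[-u''(\xi)(\tau-\tau_i)^2/2]$ for an intermediate point $\xi$. If $\chi(\tau_i)\ne0$ and $\tau\notin[1/(4R),4R]$, this ratio is at most $e^{-cM}$, by convexity. Hence, uniformly for $\tau\ge0$,
\[
\frac{q_1(\tau)}{f(\tau)}=\frac{2\chi(\tau)}{\Theta_+(h)}\sum_{i\in\mathbb Z}e^{-(x-ih)^2/2}+o(1),\qquad x=\sqrt M\int_{\tau_1}^\tau\sigma .
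\]
By Poisson summation and (\ref{triple}), the periodic sum is largest at $x=0$ and smallest at $x=h/2$. Its values there are $(\Theta_+\pm\Theta_-)/2$. Thus
\begin{equation}\label{q1}
|q_1/f-\chi|\le\eps'\chi+o(1).
\end{equation}

We next approximate $(1-\chi)f$. Each ratio $e^{-\theta_j\tau}/f(\tau)$ is log-concave. Let $\hat\tau_j\in[0,\infty]$ be the point where it is largest, so that $-u'(\hat\tau_j)=\theta_j$ if $0<\hat\tau_j<\infty$. Define $f_2$ by multiplying the $j$th term of $f$ by $1-\chi(\hat\tau_j)$. Under the weights at time $\tau$, (B) and Chebyshev's inequality show that $\hat\tau_j\to\tau$ in probability, locally uniformly in $\tau$. Moreover $\hat\tau_j$ is stochastically increasing in $\tau$. It follows that $f_2/f=1-\chi+o(1)$ uniformly for $\tau\ge0$.

Take $q_2$ as in (ii), so that (\ref{q2}) holds on $Z$. On $[1/R,R]$ each term of $q_2/f$ is monotone, because its $\hat\tau_j$ lies outside this interval. So $q_2/f$ is bounded there by the sum of its values at $1/R$ and $R$. These equal the values of $f_2/f$, and are $o(1)$.

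Together with (\ref{q1}), this shows that $q=a_0e^{-\nu_0t}(q_1+q_2)$ has relative error at most $\eps'\chi+e^\eta-1+o(1)$ for all $t\ge0$. By (C), $p$ has mass $1-o(1)$ on $\tau<1/(3R)$, where $\chi=0$. Hence $\int q\,dt=1+O(\eta)+o(1)$, and for small $\eta$ the normalized $q$ satisfies (\ref{rel}). Counting terms gives
\[
\limsup\frac{K^+}{\sqrt M}\le\frac1h\int_0^\infty\sigma+C_\eta R^{-1/6}.
\]
Let $R\to\infty$, and then $h\uparrow h(\eps)$.
\end{proof}

\subsection{Scalings}

We return to the queue, and regard $\alpha$ and $U$ as functions of a continuous variable $m$. The function $\alpha$ is a geometric mean of two nonnegative concave functions, so it is concave. Therefore $U$ is convex on $[1,N]$. Also $1/2\le\alpha\le1$ on $[1,N/2]$. For complex $m$ with $2\le|m|\le N/2$, Taylor expansion gives
\begin{equation}\label{U}
U(m)=\frac1m+(1-s)\frac mN+\Big(1-\sqrt{1-\frac mN}\Big)^2+O\Big(\frac1N+\frac1{|m|^2}\Big).
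\end{equation}
The second and third terms add up to $[(1-s\sqrt{1-m/N})^2-(1-s)^2]/s$.

We distinguish three cases: (I) $\gamma\to-\infty$; (II) $\gamma\to\bar\gamma\in\mathbb R$; and (III) $\gamma\to+\infty$ with $\rho\to1$. We set
\[
m=m_c+Lx,\qquad E=E_c+(M/L)^2\lambda,\qquad t_0=L^2/(sM),
\]
with the following parameters.
\[
\begin{array}{c|c|c|c}
&\text{I}&\text{II}&\text{III}\\\hline
M&(N/(1-s))^{1/4}&N^{1/3}&\max\{N^{1/3}\gamma^{-4},\log^2N\}\\
L&M^2&M^2&\sqrt{NM}\\
m_c&0&0&N(1-1/\rho)\\
E_c&0&-(1-s)^2/s&1/m_c-(1-s)^2/s\\
V(x)&x+1/x&(x-\bar\gamma)^2/4+1/x&x^2/4-\delta x\\
\text{domain}&x>0&x>0&x\in\mathbb R
\end{array}
\]
In case III we pass to a subsequence on which $N^{1/3}\gamma^{-4}/M\to\delta^2$, with $0\le\delta\le1$. There $m_c\sim\gamma N^{2/3}$ and $L=o(m_c)$. In all cases, for large $N$,
\begin{equation}\label{sizes}
M^2\le L,\qquad LM\le N,\qquad m_c+L=o(N).
\end{equation}

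By (\ref{U}) and Cauchy's estimates, $V_N(x)=(L/M)^2(U(m)-E_c)$ converges to $V(x)$ locally uniformly, with all derivatives. Let $\lambda_j$ correspond to $E_j$, so that $\theta_j=M(\lambda_j-\lambda_0)$, and put $\lambda_*=\min V$. Since $H\ge U_*:=\min U$ and $U$ is convex, $\lambda_0\ge\lambda_*-o(1)$. The Rayleigh quotient of a fixed smooth bump in $x$ gives $\lambda_0\le C$.

The distribution $\pi$ is unimodal, with a mode at $m_0=\max\{1,\lceil N(1-1/\rho)\rceil\}$. We have $m_c\le m_0\le m_c+CL$ and $v_{m_0}\ge1/N$. The mean $\sum m\pi_m$ is at most $1/(1-\rho)$ in case I. In cases II and III it is $o(N)$, since $\rho\to1$. In each case it is $o(t_0)$, as (C) requires.

Let $\psi_m(E)$ solve the first $N-1$ equations of $H\psi=E\psi$, with $\psi_1=1$. While $\psi$ is positive, put
\[
z_m=\alpha_m\Big(\frac{\psi_{m+1}}{\psi_m}-1\Big),\qquad y_m=\log\frac{\psi_{m+1}}{\psi_m}=\log\Big(1+\frac{z_m}{\alpha_m}\Big).
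\]
Then, with $F_0=0$,
\begin{equation}\label{ric}
z_m=U_m-E+F_{m-1}(z_{m-1}),\qquad F_m(z)=\frac{\alpha_mz}{\alpha_m+z}\le F(z):=\frac z{1+z},
\end{equation}
and
\begin{equation}\label{diff}
F_m(z)-F_m(\bar z)=\frac{z-\bar z}{(1+z/\alpha_m)(1+\bar z/\alpha_m)}.
\end{equation}
When $E$ is an eigenvalue, (\ref{ric}) also holds at $m=N$, with $z_N=0$. By induction, $z_m$ is decreasing and concave in $E$ while $\psi$ stays positive, and $z_m\ge0$ if $U_l\ge E$ for all $l\le m$.

We shall use the following bound. If $0<\beta\le1$, $-1<z_1\le1+C\beta$, and $-1<z_i\le C\beta/i+F(z_{i-1})$ for $i\ge2$, then
\begin{equation}\label{barrier}
z_i\le\frac1i+(C+1)\sqrt{\beta/i}.
\end{equation}
Indeed, with $g_i=(C+1)\sqrt{\beta/i}$, the induction step is
\[
F\Big(\frac1{i-1}+g_{i-1}\Big)\le\frac1i+F(g_i)\le\frac1i+g_i-\frac{C\beta}i .
\]

\subsection{Short and long times}

\begin{lemma}\label{l1}
Condition \textup{(A)} holds in cases I, II and III.
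\end{lemma}

\begin{proof}
\emph{Short times.} By monotonicity we may assume $M^{-3}\le\tau\le1$. Put $\beta=M^2/L$ and $n=\lceil\tau^{2/3}L\rceil\ge1/\beta$. Consider the principal block of $H$ with indices $m=m_0+i-1$, $1\le i\le n$. On this block $U_m-U_*\le C\beta/i$. This follows from (\ref{U}) in cases I and II, and from $V_N\to V$ in case III.

The test vector $\min(i,n+1-i)$ shows that the least eigenvalue $E'$ of the block satisfies $U_*\le E'\le U_*+C\beta/n$. We apply (\ref{barrier}) to its positive unit eigenvector and sum over $i$. This shows that the first entry of the eigenvector is at least $N^{-C}e^{-C\sqrt{\beta n}}$.

The off-diagonal entries of $H$ are nonpositive. So $e^{-stH}$ has nonnegative entries, and they dominate those of the corresponding exponential of the block. Hence
\[
p(t)e^{\nu_0t}\ge v_{m_0}^2N^{-C}\exp\big[-C\sqrt{\beta n}-st(E'-U_*)\big]\ge N^{-C-2}e^{-C'M\tau^{1/3}}.
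\]
Since $p(0)\le1$, this gives the first part of (A).

\emph{Long times.} Let $n_j$ be the least $m$ with $z_m(E_j)\le0$. By (\ref{ric}), $U_{n_j}\le E_j$ and $n_j\le n_0$. Since $\lambda_0\le C$ and $U$ is convex, $n_0\le m_0+CL$.

We need two facts about $\psi=\psi^{(0)}$. With $\phi_m=\psi_m/\sqrt{m\pi_m}$, summing the eigenvalue equation in its two forms gives
\[
m\pi_mb_m(\phi_{m+1}-\phi_m)=\sum_{l\le m}\pi_l(1-l\nu_0)\phi_l,\qquad
\alpha_m(\psi_{m+1}-\psi_m)=\sum_{l\le m}(U_l-E_0)\psi_l .
\]
Both sums vanish at $m=N$. The terms of the first are positive and then negative, so $\phi$ is nondecreasing, and hence $n_0\ge m_0$. The second sum is nonpositive at $n_0$, and by convexity its later terms are nonpositive and then positive. So it stays nonpositive, and $\psi$ is largest at $n_0$.

Fix $j$. Let $z_m^+$ and $y_m^+$ equal $z_m(E_j)$ and $y_m(E_j)$ for $m<n_j$, and $0$ for $m\ge n_j$. Put
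\[
\omega_j(m)=\exp\Big(-\sum_{l\ge m}y_l^+\Big),\qquad B_j=\max_m\sqrt{\pi_m}\,\omega_j(m).
\]
The maximum is attained in $[m_0,n_0]$. We have $|\psi^{(j)}_m|\le\omega_j(m)$ for all $m$, and $\psi^{(0)}_m\ge N^{-1/2}\omega_0(m)$ for $m\le n_0$. Therefore $a_j\le N^2B_j^2$ and $a_0\ge N^{-2}B_0^2$.

By convexity $U_m\le E_j$ on $[n_j,n_0]$. So for $m<n_0$ the sequence $z^+$ satisfies (\ref{ric}) at $E=E_j$, with $\ge$ in place of equality. Let $\Delta=E_j-E_0\le C$ and $d_m=z_m(E_0)-z_m^+\ge0$. By (\ref{diff}), $d_m\le\Delta+F(d_{m-1})$, with $d_0=0$. By induction $d_m\le\sqrt\Delta+\Delta$.

Summing over $m_0\le m<n_0$ gives $B_j\le B_0e^{CL\sqrt\Delta}$. Since $L^2\Delta=M\theta_j$, we obtain
\[
\frac{a_j}{a_0}e^{-\theta_j\tau}\le N^4\exp\big(C\sqrt{M\theta_j}-\theta_j\tau\big)\le N^4e^{C^2M/(4\tau)}.
\]
Summing over $j$ gives the second part of (A).
\end{proof}

\subsection{The turning point}

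In subsections 4.4--4.6 we assume that $M/\log^2N\to\infty$. This is automatic in cases I and II, and it makes $\delta=1$ in case III. It also makes $e^{-cM}$ smaller than any power of $N$.

In cases II and III write $V=P^2+V_0$, where
\[
(P,V_0,x_0)=\big((x-\bar\gamma)/2,\ 1/x,\ \max(\bar\gamma,0)\big)\quad\text{or}\quad(x/2,\ -x,\ 0),
\]
respectively. Put $\lambda^*=V_0(x_0+)$. For $\lambda_*<\lambda<\lambda^*$ let $X(\lambda)$ be the smaller root of $V=\lambda$, and let $Y(\lambda)$ be the root of $V_0=\lambda$. Then $x_0<Y<X$. In case I we define $X$ in the same way, and put $\lambda^*=\infty$ and $x_0=Y=0$. In all cases set
\begin{equation}\label{T}
T(\lambda)=\int_Y^X\frac{dx}{\sqrt{V(x)-\lambda}}=\int_0^{V(Y)-\lambda}|X'(\lambda+w)|\,\frac{dw}{\sqrt w}.
\end{equation}

The last upper limit is $\infty$ in case I. Otherwise it is $P(Y)^2$, which decreases with $\lambda$. Since $X'<0$ and $X''=-V''/V'^3>0$, we get $T'<0$. As $\lambda\downarrow\lambda_*$ the integral diverges logarithmically. As $\lambda\uparrow\lambda^*$ it tends to $0$, because either its upper limit tends to $0$, or $\lambda^*=\infty$ and $X'(\lambda)=O(\lambda^{-2})$. Thus $T$ maps $(\lambda_*,\lambda^*)$ onto $(0,\infty)$.

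Fix a compact interval $I\subset(\lambda_*,\lambda^*)$. The estimates below are uniform for $\lambda$ in a small neighborhood of $I$. Choose $x_1$ with $x_0<x_1<\min_IX$, and put $m_1=\lfloor m_c+Lx_1\rfloor$. Let $m_E$ be the smaller real root of $U(m)=E$, and define
\[
Q=U-E,\qquad D=m_E-m,\qquad\ell=|U'(m_E)|^{-1/3}\asymp LM^{-2/3},
\]
\[
\Psi(m)=Q(m)^{-1/4}\exp\Big(-\int_m^{m_E}\sqrt{Q/\alpha}\Big),\qquad
\Phi_m(\lambda)=\Psi(m_1)\frac{\psi_m(E)}{\psi_{m_1}(E)}.
\]
We write the unit eigenvectors as $\psi^{(j)}=\mu_j\Phi(\lambda_j)$, with $\mu_j>0$. The next lemma gives local averages of the $\mu_j^2$, and this spares us from locating individual eigenvalues.

\begin{lemma}\label{l2}
Uniformly for $\lambda\in I$,
\begin{equation}\label{wkb}
\Phi_m=\Psi(m)\exp\big\{O\big((\ell/D)^{3/2}\big)\big\}\qquad(m\ge m_1,\ D\ge\ell),
\end{equation}
and
\begin{equation}\label{flat}
\sum_{\lambda\le\lambda_j<\lambda+M^{-2/3}}\mu_j^2\sim\frac{M^{4/3}}{4\pi L^2}.
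\end{equation}
\end{lemma}

\begin{proof}
Consider $m\ge m_1-cL$, with $c$ small, and $D\ge\ell/2$. Here $Q\asymp D/\ell^3$, $Q'<0$ and $Q^{(i)}=O(QD^{-i})$. The function $k=\sqrt{Q/\alpha}$ satisfies $c/D\le k\le CM/L$. Hence $\Psi'/\Psi\ge k$, $\Psi^{(i)}=O(k^i\Psi)$ for $i\le4$, and
\[
\alpha\Psi''/\Psi=Q+O(D^{-2}+|\alpha'|k).
\]
Replacing $\Psi''$ by a second difference costs $O(k^4)$, and the term in (\ref{H}) involving $\alpha_m-\alpha_{m-1}$ costs $O(k(N^{-1}+L^{-2}))$. Since $\alpha'=O(N^{-1}+L^{-2})$, all these errors are $O(D^{-2})$ by (\ref{sizes}). So $\bar z_m=\alpha_m(\Psi(m+1)/\Psi(m)-1)$ satisfies (\ref{ric}) with an error $O(D^{-2})$. Since $z_m\ge0$, (\ref{diff}) gives
\[
|z_m-\bar z_m|\le CD^{-2}+e^{-c\sqrt{D/\ell^3}}\,|z_{m-1}-\bar z_{m-1}|.
\]
We iterate from $m_1-cL$, where the difference is $O(1)$. For $m\ge m_1$ this gives $|z_m-\bar z_m|\le C\ell^{3/2}D^{-5/2}+Ce^{-cM}$, and the last term can be absorbed into the first. Summing over $m$ proves (\ref{wkb}).

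For (\ref{flat}), take any sequence of values $\lambda\in I$, with the corresponding $E$, $m_E$ and $\ell$, and put $\zeta=(m_E-m)/\ell$. For bounded $\zeta$ we have $\ell^2(U-E)\to\zeta$, $\alpha\to1$ and $\ell\alpha'\to0$. At energy $E+w\ell^{-2}$, the recurrence is therefore a consistent difference scheme, with mesh $1/\ell\to0$, for $\Phi''=(\zeta-w)\Phi$.

By (\ref{wkb}), $\ell^{-1/2}\Phi_m$ is bounded on a $\zeta$-interval of positive length. By the discrete Gronwall inequality, it and its first difference quotients are then bounded on compact sets. Every subsequential limit solves the Airy equation. By (\ref{wkb}) it is asymptotic to $(\zeta-w)^{-1/4}\exp[-\frac23(\zeta-w)^{3/2}]$ as $\zeta\to\infty$. Hence, uniformly for bounded $\zeta$ and $w$,
\begin{equation}\label{airy}
\ell^{-1/2}\Phi_m=2\sqrt\pi\,\Ai(\zeta-w)+o(1).
\end{equation}

We use two standard facts about the operator $\mathcal S=-d^2/d\zeta^2+\zeta$ (see \cite{AH}). It is essentially self-adjoint on $C_c^\infty(\mathbb R)$. The spectral measure of a real $g\in C_c^\infty$ is $\hat g(w)^2dw$, where $\hat g(w)=\int g(\zeta)\Ai(\zeta-w)\,d\zeta$.

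For $g\in C_c^\infty$ let $\iota g$ be the vector with entries $\ell^{-1/2}g(\zeta)$. The map $\iota$ preserves inner products in the limit, and $\|\ell^2(H-E)\iota g-\iota\mathcal Sg\|\to0$. For nonreal $z$ the set $(\mathcal S-z)C_c^\infty$ is dense in $L^2$, and the resolvents have norm at most $1/|\Im z|$. It follows that
\[
\langle\iota g,(\ell^2(H-E)-z)^{-1}\iota g\rangle\to\langle g,(\mathcal S-z)^{-1}g\rangle .
\]
So the spectral measure of $\iota g$ converges weakly to $\hat g(w)^2dw$.

By (\ref{airy}), the atom of this measure at $w_j=\ell^2(E_j-E)$ is $4\pi\ell^2\mu_j^2(\hat g(w_j)^2+o(1))$, for bounded $w_j$. Choose $g\ge0$ supported far enough to the right that $\hat g>0$ on the bounded range of $w$ in question. Dividing by $\hat g^2$ gives
\[
4\pi\ell^2\sum_{0\le w_j<w}\mu_j^2=w+o(1),
\]
uniformly for bounded $w\ge0$. Taking $w=\ell^2M^{4/3}L^{-2}\asymp1$ proves (\ref{flat}).
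\end{proof}

\subsection{The spectral coefficients}

\begin{lemma}\label{l3}
There is a function $W$ on $(\lambda_*,\lambda^*)$ with $W'=-T$, and with $W(\lambda^*-)=0$ if $\lambda^*<\infty$, for which the following holds. If $x_1$ is close enough to $x_0$, there are functions $W_N\to W$ in $C^2(I)$ such that, uniformly for $\lambda_j\in I$,
\begin{equation}\label{aj}
\sqrt{a_j}=e^{-MW_N(\lambda_j)/2}\big[(1+o(1))\mu_j+O(e^{-cM})\big].
\end{equation}
Moreover, $a_j\le e^{-M(W(\lambda)-o(1))}$ whenever $\lambda_j\le\lambda\in I$.
\end{lemma}

\begin{proof}
Let $m_3=\lfloor m_E-\ell\rfloor$. We shall find an index $m_2\le m_3$ such that
\begin{equation}\label{overlap}
\sum_{m\le m_2}v_m\Phi_m(\lambda)\sim e^{-MW_N(\lambda)/2},\qquad
\sum_{m>m_2}v_m\le e^{-MW_N(\lambda)/2-cM}.
\end{equation}
Since $|\psi^{(j)}_m|\le1$, this gives (\ref{aj}). If $\lambda_j\le\lambda$ and $m\le m_3$, the monotonicity of the $y_l$ in $E$ gives $\psi^{(j)}_m\le\Phi_m(\lambda)/\Phi_{m_3}(\lambda)$. Since $\Phi_{m_3}\asymp\ell^{1/2}$, (\ref{overlap}) also gives the last assertion.

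\emph{Cases II and III.} Take $m_2=m_3$. We extend $\pi_m\propto(\rho/N)^m/\Gamma(N-m+1)$ to a continuous variable. By Stirling's formula its logarithmic derivative is $\log b_m+O(1/N)$. Together with $1/N\le v_{m_0}\le1$, this shows that $-M^{-1}\log v_m$ converges to $G(x)=\int_{x_0}^xP$, locally uniformly on $x>x_0$ and with all derivatives.

By (\ref{wkb}), the sum over $m_1\le m\le m_2$ is of Laplace type, with large parameter $M$. Its phase converges uniformly to
\[
\Omega(x,\lambda)=G(x)+\int_x^X\sqrt{V-\lambda},
\]
and with all derivatives in $(x,\lambda)$ away from $x=X$. Now $\Omega_x=P-\sqrt{P^2+V_0-\lambda}$ is negative on $(x_0,Y)$ and positive on $(Y,X]$. At $x=Y$ we have $\Omega_{xx}=-V_0'/(2P)>0$. The peak has width $L/\sqrt M\to\infty$ in $m$, so Laplace's method applies to the sum.

The resulting prefactor is a constant of size $N^{O(1)}$ times a positive smooth function of $\lambda$, and we absorb it into $W_N$. Then $W_N\to W=2\Omega(Y,\lambda)$ in $C^2(I)$. We have $W'=2\Omega_\lambda=-T$. If $\lambda^*<\infty$, then $X$ and $Y$ tend to $x_0$ as $\lambda\uparrow\lambda^*$, so $W\to0$.

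The terms with $m<m_1$ total at most
\[
N\Phi_{m_1}=\exp\big[-M(\Omega(x_1,\lambda)-G(x_1)+o(1))\big].
\]
This is negligible when $x_1$ is close to $x_0$, because $\Omega(x_0,\lambda)>W/2$. Finally, $v_m$ decreases beyond $m_0$ and $G(X)=\Omega(X,\lambda)>W/2$, which gives the second part of (\ref{overlap}).

\emph{Case I.} Now $(1-s)M\to\infty$. Take $m_2=\lfloor L/\sqrt{(1-s)M}\rfloor$, so that $m_2=o(L)$ and $(1-s)m_2/M\to\infty$. Since $v_m\le s^{m-1}$, the second sum in (\ref{overlap}) is smaller than $e^{-CM}$ for every $C$. We define $W_N$ by equality in the first part of (\ref{overlap}), that is,
\[
e^{-MW_N/2}=\frac{\Psi(m_1)}{\psi_{m_1}}\,S,\qquad S=\sum_{m\le m_2}v_m\psi_m .
\]
We show that $W_N\to W=2\int_0^X\sqrt{V-\lambda}$ in $C^2(I)$. From its definition, $M^{-1}\log\Psi(m_1)\to-\int_{x_1}^X\sqrt{V-\lambda}$ in $C^2(I)$.

By (\ref{barrier}) with $\beta=1$, we have $0\le z_m\le Cm^{-1/2}$ for $m\le m_1$. Use this for $m\le x'L$, use (\ref{wkb}) with $x'$ in place of $x_1$ for larger $m$, and let $x'\to0$. We obtain
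\[
M^{-1}\log\psi_{m_1}\to\int_0^{x_1}\sqrt{V-\lambda}
\]
on a neighborhood of $I$. For $m\le m_1$, the zeros of the polynomial $\psi_m$ are the eigenvalues of a leading block of $H$. In the variable $\lambda$ they are real and at least $V_N(x_1)$, so they lie to the right of $I$, at a distance at least $c$. All derivatives of $-\log\psi_{m_1}$ are therefore positive. By convexity, the convergence extends to each derivative in turn.

It remains to show that $M^{-1}\log S\to0$ in $C^2(I)$. First, $\log S=O(\log N+\sqrt{m_2})=o(M)$. Next, the arithmetic-geometric mean inequality, applied to $\alpha_m$ and $\alpha_{m-1}$, gives $U_m\ge1/(4m)$. So $z_m$ is nonnegative, decreasing and concave for $E\le1/(4m)$. For $m\le m_2$ we have $E=\lambda/L\le1/(8m)$, and thus $|\partial_Ez_m|\le8mz_m\le C\sqrt m$. Put $\xi_m=\partial_\lambda\log\psi_m$. Then
\begin{equation}\label{xi}
|\xi_{m+1}-\xi_m|\le C\sqrt{m_2}/L,\qquad|\xi_m|\le Cm_2^{3/2}/L=o(M).
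\end{equation}
The location of the zeros also gives $|\partial_\lambda\xi_m|\le C|\xi_m|$. Under probabilities proportional to $v_m\psi_m$ on $[1,m_2]$,
\[
(\log S)'=\mathrm E[\xi_m],\qquad(\log S)''=\mathrm E[\partial_\lambda\xi_m]+\mathrm{Var}(\xi_m).
\]
Only the variance remains to be estimated.

The ratio of consecutive weights is $sr_m$, where $r_m=\alpha_m+z_m=1+O(m^{-1/2})$ and $r_m\ge1/2$. From $r_m=2-sm/N-E-\alpha_{m-1}^2/r_{m-1}$ we get
\[
r_m-r_{m+1}=\frac1{r_m}\Big[\frac{1+1/N}{m(m+1)}-\frac{1-sr_m}N\Big]+\frac{\alpha_{m-1}^2}{r_{m-1}r_m}(r_{m-1}-r_m),
\]
with no last term when $m=1$. Here $1-sr_m\le1-s+m/N+1/m=o(N/m^2)$, because $m_2=o(L)$. So the first term is at least $c/m^2$. The coefficient in the second is positive and at least $1-Cm^{-1/2}$. By induction, $r_m-r_{m+1}\ge c'm^{-3/2}$.

The logarithms of the weights thus have second differences at most $-\varkappa$, where $\varkappa=c''m_2^{-3/2}$. On either side of the mode, the weight at distance $i$ divided by $e^{-\varkappa i(i-1)/2}$ is nonincreasing in $i$. Hence $\mathrm{Var}(m)\le C/\varkappa$. By (\ref{xi}), $\mathrm{Var}(\xi_m)\le Cm_2^{5/2}/L^2=o(M)$, as required.
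\end{proof}

\subsection{Intermediate times}

\begin{lemma}\label{l4}
Conditions \textup{(B)} and \textup{(C)} hold, with $\sigma(T(\lambda))^2=-1/T'(\lambda)$. Condition \textup{(B)} also holds, with the same $\sigma$, when $a_j$ is replaced by $a_j/\nu_j$.
\end{lemma}

\begin{proof}
Let $\tau$ range over a compact subset of $(0,\infty)$. The strictly convex function $W(\lambda)+\tau\lambda$ has its minimum $J(\tau)$ where $T(\lambda)=\tau$. Choose $I=[\lambda',\lambda'']$ with these minimizers in its interior, and so large that
\[
W(\lambda')+\tau\lambda_*\ge J(\tau)+c,\qquad\tau\lambda''\ge J(\tau)+c .
\]
The first inequality holds for $\lambda'$ close to $\lambda_*$. The second is possible because $\lambda^*=\infty$ or $W(\lambda^*-)=0$. For $\lambda_j<\lambda'$ we use the last assertion of Lemma \ref{l3}, and for $\lambda_j>\lambda''$ we use $a_j\le1$. In both ranges $a_je^{-M\lambda_j\tau}\le e^{-M(J(\tau)+c/2)}$. Since $|\lambda_j|\le N^C$, these terms will not affect the first two moments.

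Divide $I$ into cells of length $M^{-2/3}$. By (\ref{flat}) and (\ref{aj}), the sum of $a_je^{MW_N(\lambda_j)}$ over a full cell is asymptotic to $M^{4/3}/(4\pi L^2)$, uniformly over the cells. Let $\bar\lambda$ minimize $W_N+\tau\lambda$, and put $\xi=\sqrt M(\lambda-\bar\lambda)$. The excess of $M(W_N+\tau\lambda)$ over its minimum is $W''(\bar\lambda)\xi^2/2+o(1)$ for bounded $\xi$, and it is at least $c\xi^2$ on $I$.

The cells have length $M^{-1/6}$ in $\xi$. So sums over $j$ with the weights $a_je^{-M\lambda_j\tau}$ become Riemann sums for Gaussian integrals, and $\mathrm{Var}(\xi)\sim1/W''(\bar\lambda)$. Since $u''(\tau)=M\,\mathrm{Var}(\xi)$, this proves (B).

The mean of $\lambda_j$ is $\bar\lambda+o(1)$, and every cell contains an eigenvalue by (\ref{flat}). Hence $-u'(\tau)$ is within $M^{1/3}$ of some $\theta_j$. The mean of $p$ was estimated in subsection 4.2, so (C) follows.

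Finally, in the three cases $\nu$ equals $(1-s)^2+s\lambda/L$, $s\lambda/L$ and $(1+o(1))/m_c$, respectively. The ratio $\nu(\lambda)/\nu(\bar\lambda)$ is thus bounded above and below on $I$, and tends to $1$ for bounded $\xi$. Outside $I$ we use $1/N\le\nu_j\le C$. The argument for (B) is therefore unchanged when $a_j$ is replaced by $a_j/\nu_j$.
\end{proof}

\subsection{A single exponential}

Suppose that $(\rho-1)N^{1/4}\to\infty$, with no upper bound on $\rho$. Then $m_c=N(1-1/\rho)$ satisfies $m_c/N^{3/4}\to\infty$. Write $-\mathbf A=-\mathcal G+\kappa$, where $\kappa_m=1/m$ and $\mathcal G$ generates the chain with birth rates $b_m$ and death rates $1-1/m$. We use the inner product given by the stationary distribution of this chain, which is proportional to $m\pi_m$. Let $\phi$ be the positive unit eigenvector of $-\mathbf A$. Then $a_0/p(0)=\langle\kappa,\phi\rangle^2/\|\kappa\|^2$. We show that both $\phi$ and $\kappa/\|\kappa\|$ tend to $\mathbf 1$ in norm.

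The first differences of a nonconstant eigenvector of $\mathcal G$ form an eigenvector of a matrix with nonnegative off-diagonal entries and row sums at most $-\rho/N$. So the spectral gap of $\mathcal G$ is at least $\rho/N$. From $\sum b_m\pi_m\le1$ we get $\sum m\pi_m\ge m_c$, and the test vector $\mathbf 1$ then gives $\nu_0\le1/m_c$.

Let $\nu'$ be the least eigenvalue of $-\mathcal G+2\kappa$. Applying this matrix to the positive vector $(r^m)$ gives
\[
\nu'\ge\min_m\Big[-\frac{(r-1)^2}r+\frac\rho N(r-1)(m-m_c)+\frac{1+1/r}m\Big].
\]
Choose $r>1$ with $\rho(r-1)/N=(1+1/r)/m_c^2$. Then $r-1\le2N/m_c^2$, and the bracket is smallest at $m=m_c$. Hence $\nu'\ge2/m_c-(r-1)/m_c-(r-1)^2$. Since $\langle\phi,-\mathcal G\phi\rangle\le2\nu_0-\nu'$, we obtain
\[
\mathrm{Var}(\phi)\le\frac N\rho(2\nu_0-\nu')\le\frac{2N^2}{m_c^3}+\frac{4N^3}{m_c^4}\to0 .
\]

Under $\pi$, the variable $N-m$ is Poisson with mean $N/\rho$, conditioned to be at most $N-1$. So $|m-m_c|\le N^{2/3}$ except with probability $O(e^{-cN^{1/3}})$, and
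\[
\frac{\|\kappa\|^2}{\langle\kappa,\mathbf 1\rangle^2}=\Big(\sum_mm\pi_m\Big)\Big(\sum_m\frac{\pi_m}m\Big)\to1 .
\]
It follows that $a_0\sim p(0)$. Now $a_0e^{-\nu_0t}\le p(t)\le p(0)e^{-\nu_0t}$, and integration gives $a_0\sim\nu_0$. This proves the first statement of Theorem \ref{t3}.

\subsection{Completion of the proofs}

In cases I, II and III with $M/\log^2N\to\infty$, Proposition \ref{p1} and Lemmas \ref{l1} and \ref{l4} give
\begin{equation}\label{final}
K\sim K^+\sim\frac{\sqrt M}{h(\eps)}\int_{\lambda_*}^{\lambda^*}\sqrt{-T'(\lambda)}\,d\lambda,
\end{equation}
and the integral is finite and positive. In case II this is (\ref{crit}). In case III we have $X=2-2\sqrt{1+\lambda}$ on $(-1,0)$, and (\ref{T}) gives $T=-\log(1+\lambda)$. The integral equals $2$, which proves (\ref{over}). In case I put $X=k$, so that $\lambda=k+1/k$. The substitution $x=k\sin^2\vartheta$ gives
\[
T=\frac{2[\mathbf K(k)-\mathbf E(k)]}{\sqrt k},\qquad
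-\frac{d\lambda}{dk}\frac{dT}{dk}=\frac{(1+k^2)\mathbf E(k)-(1-k^2)\mathbf K(k)}{k^{7/2}}.
\]
This proves (\ref{under}). The statements about bounded time intervals follow from Proposition \ref{p1}(i).

Formula (\ref{final}) also holds for the order needed for $\Pr[\mathcal V>t]=\sum_j(a_j/\nu_j)e^{-\nu_jt}$. That order is always at most $K^+$, by integration of (\ref{rel}). The lower bound follows from Lemma \ref{l4} and Proposition \ref{p1}(i).

Now let $\gamma_i$ be a sequence with a finite or infinite limit. Choose $N_i\to\infty$ so fast that (\ref{crit}), for the fixed value $\gamma_i$, holds at $N=N_i$ within a factor $1\pm1/i$, and that $N_i^{1/6}\ge i(1+\gamma_i^2)\log N_i$. We then apply (\ref{final}) to the sequence $(N_i,\gamma_i)$. Comparing the two results proves the continuity of $\Lambda$ and (\ref{match}). In particular $\Lambda$ attains a finite maximum.

If Theorem \ref{t1} failed for some $\eta$, there would be a sequence $(N,\rho)$ violating (\ref{unif}) with $C\to\infty$. Since $K^+\le N$ and $\Lambda$ is bounded, $N\to\infty$ along this sequence. Some subsequence is of one of the following types.
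\begin{enumerate}
\item Formula (\ref{final}) applies. By (\ref{match}) and continuity, its right side is asymptotic to $N^{1/6}\Lambda(\gamma)/h(\eps)$.
\item Case III holds with $M=O(\log^2N)$. Then $K^+=O(\log N)$ by Lemma \ref{l1} and Proposition \ref{p1}(ii), and $N^{1/6}\Lambda(\gamma)=O(\log N)$.
\item $(\rho-1)N^{1/4}\to\infty$. Then $K^+=1$ and $N^{1/6}\Lambda(\gamma)\to0$.
\end{enumerate}
Each type gives a contradiction, so Theorem \ref{t1} holds. The last assertion of Theorem \ref{t4} follows by maximizing over $\rho$ in (\ref{unif}). \qed

\section{Numerical values}

The constants in section 3 can be evaluated from series. Poisson summation in (\ref{h}) gives
\[
\frac{2\pi^2}{h(\eps)^2}=\log\frac2\eps+O(\eps^4),\qquad\eps\to0 .
\]
In (\ref{L0}) we use
\[
(1+k^2)\mathbf E(k)-(1-k^2)\mathbf K(k)=\frac{3\pi}4k^2\Big(1-\frac{k^2}8-\frac{k^4}{64}-\cdots\Big),
\]
and termwise integration gives $\Lambda_0\approx6.09$. Table \ref{tab} lists the resulting coefficient in (\ref{under}).

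\begin{table}[h]
\centering
\caption{The spacing $h(\eps)$ and the coefficient in (\ref{under}).}\label{tab}
\vspace{2mm}
\begin{tabular}{|c||c|c|c|c|}\hline
$\eps$&0.5&0.1&0.01&0.001\\\hline
$h(\eps)$&3.78&2.57&1.93&1.61\\\hline
$\Lambda_0/h(\eps)$&1.61&2.37&3.16&3.78\\\hline
\end{tabular}
\end{table}

The cost of extra accuracy is mild. In each of (\ref{under}), (\ref{over}) and (\ref{crit}), reducing the relative error from $10\%$ to $0.1\%$ multiplies the leading term by about $1.6$. These are limiting values for $N\to\infty$. We have not computed $K$ for finite $N$, and our proofs give no rate of convergence.

\end{document}
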